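# Finite Length of Proximal Minimization with Jointly Convex D-Functions on Polyhedral Zones, and a Converse

Claude

*Autonomous unpublished manuscript*

**Abstract.** Censor and Zenios proved that proximal minimization with D-functions converges, and their argument shows that the D-distances between consecutive iterates are summable. We prove that the square roots of these distances are summable, on every convex problem with a solution in the closed zone, if the D-function is jointly convex and the zone is locally polyhedral. In particular, the iterates have finite Euclidean length. Neither separability of the auxiliary function nor a Łojasiewicz-type inequality is needed. Joint convexity can be weakened to uniform contraction of the D-function by the homotheties of one fixed ratio, and a stronger contraction removes the restriction on the zone. Conversely, if the auxiliary function is essentially smooth and its zone is not locally polyhedral, then every positive summable sequence occurs as the sequence of consecutive D-distances for some convex problem.

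**Key Words.** Proximal minimization algorithms, D-functions, joint convexity, finite length, self-contracted sequences.

## 1. Introduction

Consider the problem

$$\min F(x),\qquad \text{s.t. } x\in X, \tag{1}$$

with $F:\mathbb R^n\to\mathbb R$ convex and $X\subseteq\mathbb R^n$ nonempty, closed, and convex. Denote its solution set by $X^*$. The proximal minimization algorithm with D-functions (PMD) of Censor and Zenios (Ref. 1) performs the steps

$$x(t+1)=\arg\min_{x\in X\cap\bar S}\{F(x)+[1/c(t)]D_f(x,x(t))\}, \tag{2}$$

where $D_f$ is the Bregman distance of a function $f$ with zone $S$. Their main result, Proposition 3.6, states that $\{x(t)\}$ converges to a solution if $X^*\cap\bar S\ne\emptyset$, $\liminf c(t)>0$, and five assumptions A1–A5 hold. Concerning the size of the steps, their proof gives

$$\sum_t D_f(x(t+1),x(t))<\infty. \tag{3}$$

In this paper, we ask when (3) can be strengthened to

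$$\sum_t \sqrt{D_f(x(t+1),x(t))}<\infty. \tag{4}$$

We call the sum in (4) the *$D_f$-length* of the sequence. Assumption A4, the joint convexity of $D_f$, is not used in the convergence proof of Ref. 1. Theorem 3.1 shows that it implies (4), and finite Euclidean length, on locally polyhedral zones, even if the limit lies on the boundary. On a polyhedral zone, the estimate has a constant that depends only on the dimension and the number of facets. The theorem is proved under a contraction condition weaker than A4.

Theorem 4.1 is a converse. If $f$ is essentially smooth and its zone is not locally polyhedral, then every positive summable sequence occurs in (3). Consequently, for essentially smooth $f$, the hypotheses of Ref. 1 already imply (4), and, given A4, Assumption A2 is necessary and sufficient for (4) to hold on all problems (Theorem 4.2).

The convergence theorem of Ref. 1 was extended by Chen and Teboulle (Ref. 2), who need only $\sum c(t)=\infty$, by Eckstein (Ref. 3), and by Kiwiel (Ref. 4). Pauwels (Ref. 5) showed that, for continuous Legendre functions on compact domains, A2 holds exactly on polytopes. These results do not address length.

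For quadratic $f$, finite length is due to Daniilidis, David, Durand-Cartagena, and Lemenant (Ref. 6), who observed that proximal sequences are self-contracted and built on an idea of Manselli and Pucci (Ref. 7); see also Ref. 8. Rectifiability of self-contracted curves is also known in Riemannian manifolds, finite-dimensional normed spaces, and a wide class of metric spaces (Refs. 9–11). These theorems do not apply to $\sqrt{D_f}$, which need not be symmetric or satisfy the triangle inequality, even up to a constant. We do follow the plan of Zolotov (Ref. 11), who extracts a special finite configuration from a long curve and refines it by Ramsey's theorem.

For D-functions that are singular at the boundary, the closest results are those of Chen and So (Ref. 12) and Chen, Fan, and So (Ref. 13). They obtain finite length for separable $f$ and objectives with a scaled Kurdyka–Łojasiewicz property, such as continuous subanalytic ones. Their objectives may be nonconvex. Here, $F$ and $X$ are convex but otherwise arbitrary, and $f$ need not be separable.

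## 2. PMD Algorithm with Contractive D-Functions

As in Ref. 1, an *auxiliary function* with *zone* $S$, a nonempty open convex subset of $\mathbb R^n$, is a function $f$ that is continuous and strictly convex on $\bar S$ and of class $C^2$ on $S$. Throughout, $f$ is such a function, $H=\nabla^2f$, and

$$D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle,\qquad x\in\bar S,\ y\in S.$$

For $x,y\in S$ and $z\in\bar S$, we have the standard identities

$$\langle\nabla f(y)-\nabla f(x),z-y\rangle=D_f(z,x)-D_f(z,y)-D_f(y,x), \tag{5}$$

$$D_f(x,y)=\int_0^1(1-s)\langle H(y+s(x-y))(x-y),x-y\rangle\,ds. \tag{6}$$

The assumptions of Ref. 1 are the following.

- **A1.** The level sets of $D_f$ in each argument are bounded.
- **A2.** If $y^k\to y\in\bar S$, then $D_f(y,y^k)\to0$.
- **A3.** If $D_f(x^k,y^k)\to0$, $y^k\to y$, and $\{x^k\}$ is bounded, then $x^k\to y$.
- **A4.** $D_f$ is jointly convex.
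- **A5.** All iterates lie in $S$.

A *PMD sequence* is a sequence satisfying (2), with $c(t)>0$, and A5, without which (2) is undefined. We call (1) *solvable* if $X^*\cap\bar S\neq\emptyset$. We replace A1–A4 by one condition.

**Assumption C.** There are $\lambda,\kappa\in(0,1)$ such that

$$D_f(\lambda x+(1-\lambda)z,\ \lambda y+(1-\lambda)z)\le\kappa D_f(x,y),\qquad \forall x,y,z\in S. \tag{7}$$

Since $D_f(z,z)=0$, A4 implies C with $\lambda=\kappa=1/2$. Assumption C is a single-ratio version of the triangle scaling property, which Hanzely, Richtárik, and Xiao (Ref. 14) introduced to study acceleration.

The zone is *polyhedral* if

$$S=\{x\mid \ell_i(x)>0,\ i=1,\dots,p\} \tag{8}$$

for some affine functions $\ell_i$ and some $p\ge0$. It is *locally polyhedral* if every nonempty intersection of $\bar S$ with a closed cube is a polytope.

## 3. Length Analysis of the PMD Algorithm

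Proposition 3.1 recalls the known descent properties, and Proposition 3.2 expresses Assumption C through the Hessian. Proposition 3.3 shows that a sequence of large length contains a configuration that we call a chain. Propositions 3.4 and 3.5 exclude long chains. Theorem 3.1 combines these facts.

**Proposition 3.1.** For every PMD sequence and every $z\in X\cap\bar S$,

$$c(t)[F(x(t+1))-F(z)]\le D_f(z,x(t))-D_f(z,x(t+1))-D_f(x(t+1),x(t)). \tag{9}$$

Moreover, $\{F(x(t))\}_{t\ge1}$ is nonincreasing, and

$$D_f(x(u),x(t+1))\le D_f(x(u),x(t)),\qquad 0\le t<u. \tag{10}$$

**Proof.** Compare $x(t+1)$ with $x(t+1)+s(z-x(t+1))$ in (2), use the convexity of $F$, and let $s\downarrow0$. By (5), this gives (9), as in Refs. 1–2. The choice $z=x(t)$ gives monotonicity, and then $z=x(u)$ gives (10). □

**Proposition 3.2.** Let Assumption C hold. Define $\beta$ by $\kappa=\lambda^{2-\beta}$, and put $L=\lambda^{-2}$. Then $0\le\beta<2$, and

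$$H(\sigma y+(1-\sigma)z)\preceq L\sigma^{-\beta}H(y),\qquad y,z\in S,\ 0<\sigma\le1. \tag{11}$$

Furthermore, there is $a>0$ such that

$$D_f(x,y)\ge a\|x-y\|^2(1+\|x\|+\|y\|)^{-\beta},\qquad x\in\bar S,\ y\in S. \tag{12}$$

**Proof.** Put $x=y+\epsilon h$ in (7), divide by $\epsilon^2$, and let $\epsilon\to0$. This gives

$$H(\lambda y+(1-\lambda)z)\preceq\lambda^{-\beta}H(y).$$

Since $H\not\equiv0$, the choice $z=y$ shows that $\beta\ge0$. Also, $\kappa<1$ means $\beta<2$. Given $\sigma$, take $j\ge1$ with $\lambda^j<\sigma\le\lambda^{j-1}$. Then $\sigma y+(1-\sigma)z=\lambda^jy+(1-\lambda^j)z'$ for some $z'\in[y,z]$. Applying the last inequality $j$ times, with $z'$ in place of $z$, proves (11).

Fix a closed ball in $S$, with center $z_0$ and radius $d>0$. Every point of $S$ has the form $\sigma z_0+(1-\sigma)z$ with $z\in S$ and $\sigma\in(0,1]$. By (11), a null vector of $H(z_0)$ would be a null vector of $H$ throughout $S$, contradicting strict convexity. Thus $H(z_0)\succ0$.

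For $x\in S$, we can also write $z_0=\sigma x+(1-\sigma)z$, with $z$ in the ball and $\sigma=d/(d+\|x-z_0\|)$. Hence $H(x)\succeq L^{-1}\sigma^\beta H(z_0)$. Now (12) follows from (6), and extends to $x\in\bar S$ by continuity. □

Note that (12) implies A1 and A3, and that $\beta<1$ is equivalent to $\kappa<\lambda$.

The next proposition is a counterpart of Lemma 11 of Ref. 11 that does not use the triangle inequality. Let $\rho(s,u)\ge0$ be defined for integers $0\le s\le u\le N$. Assume that $\rho(u,u)=0$ and that $\rho(s,u)$ is nonincreasing in $s$.

**Definition 3.1.** Let $0<\theta\le1$. Indices $t_0<\dots<t_m$ form an *$(m,\theta)$-chain* if the numbers $R_j=\rho(t_0,t_j)$, $1\le j\le m$, are positive and

$$R_i\le2R_j,\qquad \rho(t_i,t_j)\ge R_j-\theta R_i,\qquad 1\le i<j\le m. \tag{13}$$

**Proposition 3.3.** If there is no $(m,\theta)$-chain, then

$$\sum_{t=0}^{N-1}\rho(t,t+1)\le(15/\theta)^m\max_{u\le N}\rho(0,u).$$

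**Proof.** All intervals in this proof consist of integers. Put $w(a,b)=\max_{a\le u\le b}\rho(a,u)$. This is the maximum of $\rho$ over all pairs in $[a,b]$, so it is monotone under inclusion of intervals. Given a nonincreasing function $g$ on $[a,b]$, call a chain in $[a,b]$ *$g$-adapted* if $g(t_0)-g(t_j)\le\theta R_j$ for all $j\ge1$.

We prove by induction on $m$ that, if $[a,b]$ contains no $g$-adapted $(m,\theta)$-chain, then

$$\sum_{t=a}^{b-1}\rho(t,t+1)\le(15/\theta)^mE,\qquad E=w(a,b)+g(a)-g(b). \tag{14}$$

The proposition is the case $g=0$. For $m=0$, the assertion is vacuous, since a single index is an adapted chain. Let $m\ge1$ and $M=(15/\theta)^{m-1}$.

Set $b_0=b$. While $b_i>a$, let $b_{i+1}$ be the largest $t\in[a,b_i)$ such that

$$g(t)-g(b_i)\ge(\theta/2)w(t,b_i),$$

or $b_{i+1}=a$ if there is no such $t$. The latter can happen only at the last stage. Hence the numbers $W_i=w(b_{i+1},b_i)$ satisfy $\sum W_i\le2E/\theta$.

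For $b_{i+1}<t<b_i$, we have $0\le g(t)-g(b_i)<(\theta/2)w(t,b_i)$, and so $0<w(t,b_i)\le W_i$. Divide these indices into blocks according to

$$\omega/2<w(t,b_i)\le\omega,\qquad \omega=W_i,\ W_i/2,\ W_i/4,\dots.$$

Each nonempty block is an interval $[a',b']$, with $w(a',b')\le\omega$. Over all blocks and all $i$, we have $\sum\omega\le4E/\theta$.

For a given block, choose $u\in(b',b_i]$ with $\rho(b',u)=w(b',b_i)$. For all $t\in[a',b']$,

$$\omega/2<\rho(t,u)\le\omega,\qquad g(t)-g(u)<\theta\omega/2<\theta\rho(t,u). \tag{15}$$

Put $g'=g+\rho(\cdot,u)$, and suppose that the block contains a $g'$-adapted chain $t_0<\dots<t_{m-1}$. Both summands of $g'$ are nonincreasing, so

$$g(t_0)-g(t_j)\le\theta R_j,\qquad \rho(t_0,u)-\rho(t_j,u)\le\theta R_j,\qquad 1\le j<m.$$

Also, $R_j\le\omega<2\rho(t_0,u)$. With (15), this shows that appending $t_m=u$ gives a $g$-adapted $(m,\theta)$-chain, contrary to assumption.

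The induction hypothesis therefore applies to the block and $g'$. Including the step from $b'$ to $b'+1$, we get

$$\sum_{t=a'}^{b'}\rho(t,t+1)\le M[2\omega+g(a')-g(b')]+\omega.$$

The remaining steps start at the points $b_{i+1}$ and are at most $W_i$. The total is at most $M(8E/\theta+E)+6E/\theta\le15ME/\theta$, which proves (14). □

For a fixed base point $o\in S$ and for $z\in S$, define

$$\|h\|_z^2=\int_0^1(1-s)\langle H(o+s(z-o))h,h\rangle\,ds,\qquad r(z)=\sqrt{D_f(z,o)}=\|z-o\|_z.$$

**Proposition 3.4.** Let Assumption C hold. There is $B\ge1$, depending only on $\lambda$ and $\kappa$, such that the following statements hold for all $o,z,z'\in S$.

(i) If $\kappa<\lambda$, then $|\langle\nabla f(z')-\nabla f(o),z-o\rangle|\le B\,r(z)[r(z)+r(z')]$.

(ii) If (8) holds, $0<\sigma\le1$, and $\ell_i(z')\ge\sigma\ell_i(z)$ for all $i$, then $\|h\|_{z'}^2\le L\sigma^{-\beta}\|h\|_z^2$ for all $h$.

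(iii) If (8) holds and $\ell_i(z)\le\ell_i(o)+\ell_i(z')$ for all $i$, then $\|h\|_{z'}\le B\|h\|_z$ for all $h$.

**Proof.** (i) Let $\bar z=(o+z+z')/3$ and $|h|^2=\langle H(\bar z)h,h\rangle$. For every $y$ in the triangle with vertices $o,z,z'$, the point $(3\bar z-y)/2$ is also in the triangle. Thus (11) gives $H(\bar z)\preceq3LH(y)$, and hence

$$|z-o|^2\le6L\,r(z)^2,\qquad |z'-o|^2\le6L\,r(z')^2.$$

Next, $H(\bar z+s(y-\bar z))\preceq L(1-s)^{-\beta}H(\bar z)$. Since $\beta<1$, the Cauchy–Schwarz inequality and integration in $s$ give

$$|\langle\nabla f(y)-\nabla f(\bar z),h\rangle|\le[L/(1-\beta)]\,|y-\bar z|\,|h|.$$

Apply this with $h=z-o$ to $y=o$ and $y=z'$. Because $|o-\bar z|+|z'-\bar z|\le|z-o|+|z'-o|$, we obtain (i) for $B\ge6L^2/(1-\beta)$.

(ii) We first observe that, for $y,y'\in S$,

$$\ell_i(y')\ge\sigma\ell_i(y),\ \forall i\quad\Longrightarrow\quad H(y')\preceq L\sigma^{-\beta}H(y). \tag{16}$$

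Indeed, for $0<\sigma'<\sigma$, the point $(y'-\sigma'y)/(1-\sigma')$ lies in $S$, so we may apply (11) and let $\sigma'\uparrow\sigma$. Now use (16) with $y=o+s(z-o)$ and $y'=o+s(z'-o)$.

(iii) Let $\psi(s)=\langle H(o+s(z-o))h,h\rangle$, and define $\tilde\psi$ in the same way with $z'$. For $0\le\tau\le s<1$,

$$\ell_i(o+\tau(z-o))\le\ell_i(o)+s\ell_i(z')\le(1-s)^{-1}\ell_i(o+s(z'-o)).$$

By (16), $\tilde\psi(s)\le L(1-s)^{-\beta}\psi(\tau)$. For $s\le1/2$, take $\tau=s$. For $s>1/2$, let $\tau$ minimize $\psi$ on $[0,1/2]$, so that $\psi(\tau)\le3\|h\|_z^2$. Integration gives

$$\|h\|_{z'}^2\le[4L+3L/(2-\beta)]\,\|h\|_z^2. \qquad\square$$

**Proposition 3.5.** Let Assumption C hold, and suppose that either (a) $\kappa<\lambda$, or (b) $S$ has the form (8). There are $m$ and $\theta$, depending only on $n,\lambda,\kappa$, and in case (b) on $p$, such that no sequence in $S$ satisfying (10) has an $(m,\theta)$-chain for

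$$\rho(s,u)=\sqrt{D_f(x(u),x(s))}.$$

**Proof.** We select a regular subchain, derive an affine relation among its points, and then obtain a contradiction in each of the two cases.

Put $\ell_0\equiv1$, and put $p=0$ in case (a). A number $\epsilon\in(0,1]$, depending only on $\lambda$ and $\kappa$, will be fixed in Steps 3 and 4. Set

$$\delta=\epsilon/8,\qquad K=2\delta^{-(n+1)},\qquad\theta=\epsilon/(4K),$$

and choose a positive integer $T$ with $2^{1-T}K\le\epsilon$. Suppose that an $(m,\theta)$-chain exists, and write $x_j=x(t_j)$.

*Step 1.* Color each pair $1\le j<j'\le m$ by recording, for every $i=0,\dots,p$, which of the inequalities

$$\ell_i(x_j)\le\ell_i(x_{j'}),\qquad \ell_i(x_j)/R_j\le2\ell_i(x_{j'})/R_{j'}$$

hold. If $m$ is large enough in terms of $n,p,T$, Ramsey's theorem gives $(n+2)T+1$ indices all of whose pairs have the same color. Keep every $T$th index, starting with the first. Call the resulting points $o,z_1,\dots,z_{n+2}$, in this order. Each $\ell_i$ is monotone along this list.

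Let $\tilde R_k$ be the number $R_j$ belonging to $z_k$, and let $r_k=r(z_k)$. By (10), (13), and $\theta\le1/4$, we have $\tilde R_k/2\le r_k\le\tilde R_k$. For $k<l$, the same relations give

$$0\le r_l-\sqrt{D_f(z_l,z_k)}\le\theta\tilde R_k\le2\theta r_k.$$

Consequently,

$$r_k\le4r_l,\qquad 0\le r_l^2-D_f(z_l,z_k)\le4\theta r_kr_l,\qquad k<l. \tag{17}$$

Put $q_i(k)=\ell_i(z_k)/r_k>0$. By the coloring, each $i$ satisfies one of the following alternatives:

$$\text{(I)}\ \ q_i(k)\le4q_i(l),\ \ \forall k<l;\qquad\text{(II)}\ \ q_i(l)\le2^{1-T}q_i(k),\ \ \forall k<l.$$

*Step 2.* The $n+2$ vectors $(z_l,1)/r_l\in\mathbb R^{n+1}$ satisfy a nontrivial linear relation, with coefficients $\nu_l$. Choose $k$ maximizing $|\nu_k|\delta^k$. For $l\ne k$, put $\mu_l=-\nu_l/\nu_k$ and $\alpha_l=\mu_lr_k/r_l$. Then $|\mu_l|\le\delta^{k-l}$, and so

$$z_k=\sum_{l\ne k}\alpha_lz_l,\qquad\sum_{l\ne k}\alpha_l=1,\qquad\sum_{l<k}|\mu_l|\le\epsilon/4,\qquad\sum_{l>k}|\mu_l|\le K. \tag{18}$$

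Define

$$\tau_i=\sum_{l>k}\alpha_l\ell_i(z_l)/\ell_i(z_k)=\sum_{l>k}\mu_lq_i(l)/q_i(k).$$

Since $\ell_i$ is affine, the same sum over all $l\ne k$ equals 1. Thus (I) gives $|\tau_i-1|\le\epsilon$, while (II) gives $|\tau_i|\le\epsilon$. Writing $A=\tau_0=\sum_{l>k}\alpha_l$, we have

$$\tau_i\le1+\epsilon,\ \forall i,\qquad\min\{|A|,|A-1|\}\le\epsilon. \tag{19}$$

Let

$$h=\sum_{l>k}\alpha_l(z_l-z_k),\qquad e=\sum_{l<k}\alpha_l(z_l-o),\qquad G=\nabla f(z_k)-\nabla f(o).$$

By (18),

$$h=(1-A)(z_k-o)-e. \tag{20}$$

By (5), $\langle G,z_l-z_k\rangle=r_l^2-D_f(z_l,z_k)-r_k^2$. Hence (17) and (18) yield

$$\langle G,h\rangle\le(4\theta K-A)r_k^2=(\epsilon-A)r_k^2. \tag{21}$$

*Step 3.* Consider case (a). Put $\gamma=\langle G,z_k-o\rangle/r_k^2$. Since the numerator equals $D_f(z_k,o)+D_f(o,z_k)$, we have $\gamma\ge1$. Proposition 3.4(i), with (17) and (18), gives

$$\gamma\le2B,\qquad|\langle G,e\rangle|\le5Br_k\sum_{l<k}|\alpha_l|r_l\le2B\epsilon r_k^2.$$

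From (20) and (21), $A+(1-A)\gamma\le(1+2B)\epsilon$. On the other hand, (19) gives

$$A+(1-A)\gamma=1+(1-A)(\gamma-1)\ge1-2B\epsilon.$$

These inequalities are incompatible if $\epsilon<1/(1+4B)$.

*Step 4.* Consider case (b). For $l<k$, monotonicity gives $\ell_i(z_l)\le\ell_i(o)+\ell_i(z_k)$. By Proposition 3.4(iii),

$$\|e\|_{z_k}\le B\sum_{l<k}|\alpha_l|r_l\le B\epsilon r_k.$$

For $\eta>0$, put $y=z_k-\eta h$ and $\sigma=1-\eta(1+\epsilon-A)\le1$. Suppose that $\sigma>0$. By (19),

$$\ell_i(y)=[1-\eta(\tau_i-A)]\ell_i(z_k)\ge\sigma\ell_i(z_k),$$

so $y\in S$. By (20), $y-o=(\sigma+\eta\epsilon)(z_k-o)+\eta e$. Proposition 3.4(ii) therefore gives

$$D_f(y,o)=\|y-o\|_y^2\le L\sigma^{-\beta}[\sigma+\eta\epsilon(1+B)]^2r_k^2.$$

By (5), we also have $D_f(y,o)\ge r_k^2-\eta\langle G,h\rangle$. Using (21), we conclude that

$$1+\eta(A-\epsilon)\le L\sigma^{-\beta}[\sigma+\eta\epsilon(1+B)]^2. \tag{22}$$

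If $|A|\le\epsilon$, take $\eta=1-\sigma_0$, where $\sigma_0=(2L)^{-1/(2-\beta)}$. As $\epsilon\to0$, we have $\sigma\to\sigma_0$, and the two sides of (22) tend to $1$ and $1/2$.

If $|A-1|\le\epsilon$, take $\eta=L$. Then $\sigma\to1$, and the two sides tend to $1+L$ and $L$.

These limits are uniform over the permitted values of $A$. Hence, for some $\epsilon$ depending only on $L,\beta,B$, we have $\sigma>0$ and (22) fails in both cases. □

We can now prove the main result.

**Theorem 3.1.** Let Assumption C hold, and suppose that the zone is locally polyhedral or that $\kappa<\lambda$. Then every PMD sequence for a solvable problem (1), with arbitrary $c(t)>0$, satisfies

$$\sum_{t=0}^\infty\sqrt{D_f(x(t+1),x(t))}<\infty,\qquad\sum_{t=0}^\infty\|x(t+1)-x(t)\|<\infty.$$

Its limit belongs to $X^*$ if $\sum c(t)=\infty$. If $\kappa<\lambda$, or if $S$ has the form (8), then

$$\sum_{t=0}^\infty\sqrt{D_f(x(t+1),x(t))}\le C\sup_t\sqrt{D_f(x(t),x(0))}, \tag{23}$$

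where $C$ depends only on $n,\lambda,\kappa$, and in the second case on $p$. In particular, under A4 and (8), $C$ depends only on $n$ and $p$.

**Proof.** Let $x^*\in X^*\cap\bar S$. By (9), $D_f(x^*,x(t))\le D_f(x^*,x(0))$. By (12) and $\beta<2$, the sequence is bounded. Since $D_f(\cdot,x(0))$ is continuous on $\bar S$, the supremum in (23) is finite.

If $\kappa<\lambda$ or (8) holds, Propositions 3.1, 3.3, and 3.5 give (23), with $C=(15/\theta)^m$. If the zone is only locally polyhedral, intersect it with an open cube containing the sequence. The intersection is a polyhedral zone on which (7) and (10) still hold, so the $D_f$-length is again finite.

By (12) and boundedness, the Euclidean length is finite. Thus the sequence converges to a point of $X\cap\bar S$. Finally, summing (9) gives, as in Ref. 2,

$$[F(x(N))-F(x^*)]\sum_{t<N}c(t)\le D_f(x^*,x(0)).$$

Hence the limit is optimal if $\sum c(t)=\infty$. □

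## 4. Zones That Are Not Locally Polyhedral

The function $f$ is *essentially smooth* if $\|\nabla f(x)\|\to\infty$ whenever $x\in S$ approaches a boundary point of $S$. This is the usual means of securing A5. By Lemma 26.2 of Ref. 15, it is equivalent to

$$\langle\nabla f(b+s(x-b)),x-b\rangle\to-\infty\ \text{ as }s\downarrow0,\qquad\forall x\in S,\ b\in\partial S.$$

We use two immediate consequences.

(E1) If $y\in S$ and $W\subseteq\bar S$ is a closed convex set meeting $S$, then the minimizer of $D_f(\cdot,y)$ over $W$ lies in $S$.

(E2) If $z\in\bar S$ and $b\in\partial S$ are distinct, and the open segment $(z,b)$ lies in $S$, then $D_f(z,x)\to\infty$ as $x\to b$ along the segment.

The following proposition turns a suitable sequence into a PMD sequence. For a related realization of Euclidean curves as gradient orbits, see Ref. 16.

**Proposition 4.1.** Let $\{x(t)\}\subseteq S$ be bounded, and put $\xi(t)=\nabla f(x(t-1))-\nabla f(x(t))$. Suppose that, for each $t\ge1$, there is $\delta_t>0$ with

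$$\langle\xi(t),x(s)-x(t)\rangle\le-\delta_t,\qquad\forall s>t. \tag{24}$$

Then $\{x(t)\}$ is a PMD sequence for a solvable problem with $X=\mathbb R^n$, a Lipschitz convex $F$, and parameters $c(t)\ge1$.

**Proof.** Let $\Delta$ be the diameter of the sequence. Choose $\epsilon_t\in(0,1]$ successively, so that $\epsilon_t\|\xi(t)\|\le1$ and, for $t\ge2$,

$$\epsilon_t(\delta_t+\Delta\|\xi(t)\|)\le\epsilon_{t-1}\delta_{t-1}/2.$$

Put

$$F_t(x)=\epsilon_t[\delta_t+\langle\xi(t),x-x(t)\rangle],\qquad F=\max\{0,\sup_{t\ge1}F_t\}.$$

Let $s\ge1$. We have $F_t(x(s))\le0$ for $t<s$, and $F_t(x(s))\le\epsilon_s\delta_s$ for $t>s$. Thus $F(x(s))=F_s(x(s))=\epsilon_s\delta_s$. It follows that $F$ is finite, convex, and 1-Lipschitz, and that $\epsilon_s\xi(s)\in\partial F(x(s))$. This is the optimality condition for (2), with $c(s-1)=1/\epsilon_s$. Since $F\ge0$ and $F(x(s))\to0$, every accumulation point lies in $X^*\cap\bar S$. □

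The next theorem does not require Assumption C.

**Theorem 4.1.** Let $f$ be essentially smooth, with a zone that is not locally polyhedral. Let $d_t>0$ and $\sum d_t<\infty$. Then there is a PMD sequence, for a solvable problem with $X=\mathbb R^n$, a Lipschitz convex $F$, and parameters $c(t)\ge1$, such that

$$D_f(x(t+1),x(t))=d_t,\qquad\forall t\ge0.$$

**Proof.** We find a curved planar section of the zone, construct the sequence in it, and verify (24).

*Step 1.* By a theorem of Klee (Ref. 17), a compact convex body is a polytope if all its two-dimensional sections through a fixed interior point are polygons. Apply this to the intersection of $\bar S$ with a large cube. We obtain a plane $\Pi$ meeting $S$ such that $P=\Pi\cap\bar S$ does not intersect the cube in a polygon. By compactness, $P$ has a relative boundary point $z$ at which one of the two issuing boundary arcs does not begin with a segment.

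Choose affine coordinates $(u,v)$ on $\Pi$, with origin $z$, such that the positive $u$-axis is the one-sided tangent of this arc and $v\ge0$ on $P$. Then $P$ contains no point $(u,0)$ with $u>0$. For every $k>0$, however, $S\cap\Pi$ contains points with $v<ku$. Put

$$W_k=\{x\in P\mid v\le ku\},\qquad k>0.$$

On $W_k\setminus\{z\}$, both $u$ and $v$ are positive. The closed convex sets $W_k$ decrease to $\{z\}$ as $k\downarrow0$, so some $W_{k_0}$ is bounded.

*Step 2.* We construct points $x(t)\in S\cap\Pi$ and decreasing numbers $k_t>0$ such that:

(P1) $D_f(z,x(t))>\sum_{s\ge t}d_s$;

(P2) the set $\Omega_t=\{x\in P\mid D_f(x,x(t))\le d_t\}$ contains a point with $v<k_tu$.

Take a ray from $z$ that meets $S$ and has slope in $(0,k_0)$. It leaves $P$, because $W_{k_0}$ is bounded. By (E2), it contains a point $x(0)\in S$ satisfying (P1). This point also verifies (P2).

Suppose that $x(t)$ and $k_t$ are given. The convex set $\Omega_t$ is compact, since the closed convex function $D_f(\cdot,x(t))$ has a unique minimizer. It does not contain $z$. Let $\hat x$ minimize $v/u$ over $\Omega_t\cap W_{k_t}$, and let $k'\in(0,k_t)$ be the minimum value. Then $v\ge k'u$ throughout $\Omega_t$.

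No $x\in W_{k'}$ satisfies $D_f(x,x(t))<d_t$. Otherwise, moving $x$ slightly toward a point of $P$ with $v<k'u$ would give such a point in $\Omega_t$. Thus $\hat x$ is the unique minimizer of $D_f(\cdot,x(t))$ over $W_{k'}$, the minimum is $d_t$, and

$$\Omega_t\cap W_{k'}=\{\hat x\}. \tag{25}$$

By (E1), $\hat x\in S$. Minimality along the line through $z$ and $\hat x$ gives $\langle\nabla f(\hat x)-\nabla f(x(t)),z-\hat x\rangle=0$. By (5),

$$D_f(z,\hat x)=D_f(z,x(t))-d_t>\sum_{s>t}d_s.$$

Choose $y\in S\cap\Pi$ with $v<k'u$ and $D_f(y,\hat x)<d_{t+1}$.

For $0<k<k'$, let $x_k$ minimize $v-ku$ over $\Omega_t$. By (25), the minimum is positive, and $x_k\to\hat x$ as $k\uparrow k'$. Take $k_{t+1}=k$ so close to $k'$ that $x(t+1)=x_k$ lies in $S\cap W_{k_t}$, satisfies (P1), and satisfies (P2) with the point $y$. This completes the induction.

*Step 3.* The point $x(t+1)\in S\cap\Pi$ minimizes a nonconstant linear function over $\Omega_t$. Hence the constraint is active, that is, $D_f(x(t+1),x(t))=d_t$. By the Lagrange multiplier rule, the restriction of $\langle\xi(t+1),\cdot\rangle$ to the directions of $\Pi$ is a positive multiple of $v-k_{t+1}u$.

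The function $v-k_{t+1}u$ is positive at $x(t+1)$. It is nonpositive at all later points, because they lie in $W_{k_{t+1}}$. This proves (24). The sequence lies in the bounded set $W_{k_0}$, so Proposition 4.1 applies. □

**Theorem 4.2.** Let $f$ be essentially smooth and satisfy A4 or, more generally, Assumption C. The following statements are equivalent.

(i) Assumption A2 holds.

(ii) The zone is locally polyhedral.

(iii) Every PMD sequence for a solvable problem has finite $D_f$-length.

(iv) For some $\gamma\in(0,1)$, every PMD sequence for a solvable problem with $c(t)\ge1$ satisfies $\sum_tD_f(x(t+1),x(t))^\gamma<\infty$.

**Proof.** Theorem 3.1 shows that (ii) implies (iii), which implies (iv). Theorem 4.1, with $d_t=(t+1)^{-1/\gamma}$, shows that (iv) implies (ii).

The equivalence of (i) and (ii) is due to Pauwels (Ref. 5) for bounded zones, and we adapt his argument. Consider the following property of a closed convex set $Q$:

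$$\text{for each }y\in Q,\quad 2x-y\in Q\ \text{ for all }x\in Q\text{ sufficiently near }y. \tag{26}$$

Polytopes have this property, and it is preserved under finite intersections. It prevents extreme points from accumulating, so a compact convex set with this property is a polytope. Thus (ii) is equivalent to (26) for $Q=\bar S$.

If (26) holds, convexity gives, for $x\in S$ near $y$,

$$0\le D_f(y,x)\le f(y)+f(2x-y)-2f(x).$$

The right-hand side tends to zero as $x\to y$, which proves A2.

Conversely, assume A2 and fix $y\in\bar S$. By (E2), the points $b\in\partial S\setminus\{y\}$ with $(y,b)\subseteq S$ cannot accumulate at $y$. Hence all rays from $y$ that meet $S$ stay in $\bar S$ for a common positive distance. This gives $2x-y\in\bar S$ for $x\in S$ near $y$, and (26) follows by taking limits. □

## 5. Jointly Convex Case, Power Case, and Borderline Cases

**Jointly convex case.** On the positive orthant, one constant $C(n)$ serves in (23) for all auxiliary functions satisfying A4. Besides the negative Shannon entropy of Ref. 1, these include its sum with any convex quadratic, however badly conditioned. They also include

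$$f(x)=\operatorname{tr}[M(x)\log M(x)],\qquad M(x)=\sum_jx_jM_j, \tag{27}$$

where the $M_j$ are linearly independent positive semidefinite matrices with a positive definite sum. Here, A4 is the joint convexity of quantum relative entropy (Ref. 18). The matrices need not commute, and the constant does not depend on their order.

**Power case.** Let $\ell$ be affine and positive on $S$, and let $\varphi''(s)=s^{-\beta}$, with $0\le\beta<2$. Since $\ell(\lambda y+(1-\lambda)z)\ge\lambda\ell(y)$, formula (6) shows that $\varphi\circ\ell$ satisfies (7) with $\kappa=\lambda^{2-\beta}$. Inequality (7) is preserved under positive combinations. Theorem 3.1 thus covers all auxiliary functions that are sums or integrals of such terms, on locally polyhedral zones if $\beta<2$ and on all zones if $\beta<1$.

The following examples show the limits of the theorem.

**Example 5.1.** *The exponent $1/2$ in (4) cannot be lowered.* Let $f$ satisfy Assumption C. Let $x(t)$ move monotonically along a compact segment in $S$, with step lengths proportional to $1/[(t+2)\log^2(t+2)]$. Strict convexity gives (24), so this is a PMD sequence. By (12), $\sum D_f(x(t+1),x(t))^\gamma=\infty$ for $0<\gamma<1/2$.

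**Example 5.2.** *On polyhedral zones, $\kappa=1$ is not sufficient.* Let $S=(0,1)\times\mathbb R$ and

$$f(u,v)=\varphi(u)+v^2/2,\qquad\varphi''=g^{-2},\qquad g(u)=u(2-\log u).$$

Since $\int_0^1u\varphi''(u)\,du<\infty$, the function $f$ extends continuously to $\bar S$. It is strongly convex and (26) holds, so A1–A3 are satisfied. As $g$ is positive and concave, $H(\lambda y+(1-\lambda)z)\preceq\lambda^{-2}H(y)$. This gives (7) with $\kappa=1$, for every $\lambda$.

Take

$$x(t)=\bigl(e^{-t-1},\ (-1)^t/[12(t+1)]\bigr).$$

For $s>t\ge1$, the first coordinate contributes at most

$$-(1-e^{-1})^2e^{-1}(t+2)^{-2}\le-1/[7(t+2)^2]$$

to the left-hand side of (24). The second contributes at most $1/[36t(t+1)]\le1/[8(t+2)^2]$. By Proposition 4.1, this is a PMD sequence, and its Euclidean length is infinite. Thus A4, although unnecessary for convergence, cannot simply be omitted when finite length is required.

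**Example 5.3.** *On general zones, $\kappa=\lambda$ is not sufficient.* Use the entropy in (27) with

$$M(x)=\frac12\begin{pmatrix}1+x_1&x_2\\x_2&1-x_1\end{pmatrix}$$

on the open unit disk. Then A4 holds and $\|\nabla f(x)\|=\operatorname{artanh}\|x\|$, so $f$ is essentially smooth. Theorem 4.1 provides a PMD sequence of infinite $D_f$-length.

Two questions are left open. The constant in (23) comes from Ramsey's theorem and is very large, and we do not know its true growth in $n$ and $p$. Also, Theorem 4.2 characterizes finite $D_f$-length only. It does not decide which essentially smooth functions on curved zones always give finite Euclidean length.
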